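# CONVERGENCE OF CLIPPED ADAPTIVE FILTERS AND IDENTIFIERS WITH A MATRIX GAIN IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stochastic approximation is usually kept bounded by clipping each coordinate to an interval $[-B,B]$. We ask when clipping preserves the convergence of the least mean square algorithm with a constant gain matrix $\Gamma$ and input covariance $R$. In a certain fixed dimension, no algorithm can decide this. The result holds even if $\Gamma$ and $R$ are symmetric positive definite integer matrices, the data are independent and Gaussian, and the optimum is the center of the box. Among the pairs for which every sufficiently large box does work, the required $B$ has no computable bound in terms of $\Gamma$, $R$ and the optimum. The proof shows that global asymptotic stability of continuous time linear systems with state saturation is undecidable in fixed dimension. If the iterate is instead returned to the box by scaling toward the origin, then under standard noise conditions it converges w.p.1 whenever the mean equation is asymptotically stable and $B$ exceeds an explicit bound.

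## 1. Introduction

Kushner [1] studies the least mean square algorithm with its coefficients clipped to a box, using the methods of [2]. He also makes a wider point: since a projection is always available, little is lost by assuming in a convergence theorem that the iterates are bounded. Projection is now a standard part of the theory [3], [4]. But one wants the projected algorithm to find the same point as the original one, and convergence theorems for recursive identifiers commonly leave open the alternative of convergence to the boundary [5]. A criterion is needed for when the box is harmless, together with a rule for choosing its size. We show that neither can be given effectively, even for linear algorithms.

Let $\psi_n\in\mathbb R^r$ be the input vector, $d_n$ the desired output and $\rho_n$ the observation noise. Write $|\cdot|$ for the maximum norm, put $G=\{x:|x|\le B\}$, and let $\pi_G$ clip each coordinate to $[-B,B]$. The algorithm is

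$$
\tilde X_{n+1}=X_n-a_n\Gamma\psi_n(\psi_n'X_n-d_n-\rho_n),\qquad X_{n+1}=\pi_G(\tilde X_{n+1}),\tag{1.1}
$$

with $X_0\in G$ nonrandom. If $R$ is the input covariance and $\theta$ the optimum, the mean equation without projection is $\dot x=A(x-\theta)$, where $A=-\Gamma R$. When $\Gamma$ and $R$ are symmetric positive definite, this is preconditioned descent on a strictly convex quadratic. All eigenvalues of $A$ are then real and negative.

The case $\Gamma=I$ is that of [1], and $X_n\to\theta$ whenever $\theta\in G$. A nondiagonal gain is known to interact badly with clipping [6]. For example, let

$$
\Gamma=\begin{pmatrix}41&11\\11&3\end{pmatrix},\quad R=\begin{pmatrix}2&-7\\-7&25\end{pmatrix},\quad A=\begin{pmatrix}-5&12\\-1&2\end{pmatrix},\quad\theta=0 .
$$

The eigenvalues of $A$ are $-1$ and $-2$, yet the corner $(B,B)$ attracts its neighbors for every $B$. Spurious equilibria of this sort can be found by examining the faces of the box. The systems constructed below have none when $\theta=0$, and their convergence is still undecidable.

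The projected mean equation is known in control theory as a linear system with state saturation. Sufficient conditions for its global asymptotic stability are given in [7], [8], and the planar case is settled in [9]. Theorem 2 shows that there is no effective necessary and sufficient condition in general.

The closest earlier result known to us is that of Blondel, Bournez, Koiran and Tsitsiklis [10], who proved undecidability of stability for saturated linear systems in *discrete* time. It does not apply to stochastic approximation, where the steps tend to zero. Gamarnik and Katz [11] proved undecidability for obliquely reflected paths with constant drift, with a prescribed initial state and unrestricted dimension. They identify arbitrary initial states and random perturbations as obstacles to going further, and both must be dealt with here. Recent undecidability theorems for polynomial vector fields [12], [13] and switched linear systems [14] use nonlinearities or switching that (1.1) does not have.

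Several ingredients are borrowed. The recursive program in Section 4 is a version of Hooper's device [15], [16]. The coding of stacks follows [10], [17], and the use of two alternating registers follows [18]. Lemma 2(b) is an instance of the principle that an attainable attractor captures the iterates with positive probability [19]. The main new steps are an exact sample-and-hold element made of two clipped integrators (Section 5), and an embedding that controls every trajectory while giving the matrix a real negative spectrum (Section 6).

Section 2 gives the assumptions, and Section 3 the main theorems. Sections 4–6 contain the construction. Section 7 treats a reset rule that avoids the difficulty.

## 2. Assumptions and the Limit Equation

The $a_n>0$ are nonrandom, with $a_n\to0$ and $\sum a_n=\infty$. Put $t_n=\sum_{i<n}a_i$. The positive results use only the following consequence of the assumptions of [1].

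**A1.** There are a symmetric positive definite $R$ and a vector $\theta$ such that, w.p.1, for each $T$,

$$
\max\Big\{\Big|\sum_{i=n}^m a_i\xi_i\Big|:\ 0\le t_m-t_n\le T\Big\}\to0\quad\text{as }n\to\infty,
$$

both for $\xi_i=\psi_i\psi_i'-R$ and for $\xi_i=\psi_i(d_i+\rho_i)-R\theta$.

The negative results hold for each of two standard models. In both, $\sum a_n^2<\infty$, $d_n=\psi_n'\theta$, and the $\rho_n$ are independent $N(0,1)$ variables, independent of the input.

**A2.** The $\psi_n$ are independent $N(0,R)$ vectors.

**A3.** $\psi_n=(u_n,\dots,u_{n-r+1})'$, where the $u_n$ are independent $N(0,1)$ variables. Here $R=I$.

Either model satisfies A1, since $\sum a_i\xi_i$ splits into $r$ series of independent centered terms with summable variances.

On a box, the notation $\dot x=\bar\pi(f)$ means that $\dot x_i=f_i$, except that $\dot x_i=0$ when $x_i$ is at an end of its interval and $f_i$ points outward. We call $f_i$ the *input* of $x_i$. Equivalently, $x$ is the coordinatewise Skorokhod reflection of $x(0)+\int f$. The reflection map is Lipschitz in the uniform norm [20]. Hence, for Lipschitz vector fields, solutions exist, are unique forward in time, and depend continuously on the initial state and on perturbations of the field.

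Two solutions satisfy $(x_i-\tilde x_i)(\dot x_i-\dot{\tilde x}_i)\le(x_i-\tilde x_i)(f_i-\tilde f_i)$ a.e. In particular, the distance between two scalar solutions with the same input never increases. For $\dot y=\bar\pi(\mu(v-y))$ on $[-1,1]$, with $\mu>0$, the inequality gives

$$
|y(t)-\tilde y(t)|\le e^{-\mu t}|y(0)-\tilde y(0)|+\int_0^t\mu e^{-\mu(t-s)}|v(s)-\tilde v(s)|\,ds.\tag{2.1}
$$

A constant $v$ admits the constant solution $\operatorname{sat}v=\max(-1,\min(1,v))$.

**Lemma 1.** *Assume A1. Let $X_m^{n,x}$ be the iterate of (1.1) started from $x$ at time $n$, and let $\Phi$ be the flow of $\dot x=\bar\pi(A(x-\theta))$ on $G$. Then, w.p.1, for each $T$,*

$$
\delta_n(T)=\sup\{|X_m^{n,x}-\Phi_{t_m-t_n}(x)|:\ x\in G,\ 0\le t_m-t_n\le T\}\to0 .
$$

*The same is true with the projection omitted from both the recursion and the flow.*

**Proof.** The argument is that of [1]. Fix a sample point at which A1 holds, and take any starting times $n\to\infty$ and starting points converging to some $x$. Let $Z^n$ be the starting point plus the accumulated unclipped increments, interpolated linearly on the time scale $t_m-t_n$.

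Over an interval of length $s$, the sum $\sum a_i\psi_i'\psi_i$ tends to $s\operatorname{tr}R$, uniformly for bounded $s$. Thus the iterates are bounded on $[0,T]$ (by Gronwall's inequality in the unprojected case), and the $Z^n$ are equicontinuous. The reflection of $Z^n$ passes through the clipped iterates, because each coordinate of $Z^n$ is monotone between grid points.

Along a subsequence, then, the interpolated iterates converge uniformly to a continuous path $x(\cdot)$. Approximating that path by step functions and using A1 gives $Z^n(t)\to x+\int_0^tA(x(s)-\theta)\,ds$. Continuity of the reflection map and uniqueness give $x(t)=\Phi_t(x)$. Q.E.D.

Dividing by $B$ and putting $\vartheta=\theta/B$, we obtain

$$
\dot x=\bar\pi(A(x-\vartheta)),\qquad x\in[-1,1]^r.\tag{2.2}
$$

Call $A$ *safe* if its eigenvalues have negative real parts and, for $\vartheta=0$, all solutions of (2.2) tend to $0$ uniformly.

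A *trap* for $(A,\vartheta)$ is a nonempty relatively open subset $V$ of the cube such that, for some $T>0$, the flow of (2.2) satisfies

$$
\Phi_T(\bar V)\subset V,\qquad |\Phi_t(x)|>\tfrac12\quad(x\in\bar V,\ 0\le t\le T).
$$

By compactness and continuous dependence, a trap for $(A,0)$ is a trap for $(A,\vartheta)$ for all small $\vartheta$.

**Lemma 2.** *(a) Assume A1, with $A$ safe. There is a $c=c(A)$ such that $X_n\to\theta$ w.p.1 whenever $B>c|\theta|$.*

*(b) Assume A2 or A3, and let $(A,\theta/B)$ have a trap. Then $P\{\liminf|X_n|\ge B/2\}>0$ for every $X_0$.*

**Proof.** (a) Choose an open ellipsoid $\mathcal E\subset(-\frac12,\frac12)^r$, centered at $0$ and forward invariant under $e^{At}$. For $\vartheta=0$, some $\Phi_T$ maps the cube into $\mathcal E$. For small $\vartheta$ it therefore maps the cube into $\vartheta+\mathcal E$, where the flow is linear. So all solutions tend uniformly to $\vartheta$, and Lemma 1 gives the result.

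(b) Scale the trap to $G$. Choose $\varepsilon\in(0,1)$ so that every point of $G$ within $\varepsilon$ of $\Phi_t(\bar V)$, for some $T\le t\le T+\varepsilon$, lies in $V$. Take $n\geq1$ so large that $a_j<\varepsilon$ for $j\ge n$ and the event

$$
\Omega_0=\{\delta_j(T+1)<\varepsilon\text{ for all }j\ge n+r\}
$$

has positive probability. On $\Omega_0\cap\{X_{n+r}\in V\}$ the iterates return to $V$ forever, at intervals of interpolated time between $T$ and $T+\varepsilon$. Lemma 1 then gives $\liminf|X_m|\ge B/2$ w.p.1 on this event.

It remains to see that the event has positive probability. The vector $X_n$ is a continuous function of finitely many nondegenerate Gaussian variables, and it can take every value in $G$. Indeed, choose $\Gamma\psi_{n-1}$ in the desired direction, let $\rho_0,\dots,\rho_{n-2}$ cancel the earlier errors, and let $\rho_{n-1}$ set the length of the last step. This uses the invertibility of $\Gamma$, which we assume throughout. Hence $P\{X_n\in V\}>0$, and this event is independent of $\Omega_0$.

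Neither event involves $\rho_n,\dots,\rho_{n+r-1}$. Given all the other variables, these $r$ values have positive probability of making the next $r$ errors so small that $X_{n+r}$ is still in $V$. Q.E.D.

## 3. Convergence w.p.1

**Theorem 1.** *There is a dimension $r$ with the following properties. Assume A2, with any fixed admissible sequence $\{a_n\}$, and let $\Gamma,R$ range over the symmetric positive definite integer matrices of order $r$. Consider two classes of pairs:*

*(C) for some $c$, whenever $B>c|\theta|$, $X_n\to\theta$ w.p.1 for every $X_0$;*

*(F) for some $c$, whenever $B>c|\theta|$, $P\{\liminf|X_n|\ge B/2\}>0$ for every $X_0$.*

*(i) No algorithm halts on every pair, accepts all pairs in (C), and rejects all pairs in (F). In particular, it is undecidable whether $X_n\to\theta$ w.p.1 when $\theta=X_0=0$ and $B=1$.*

*(ii) There is no computable function $b(\Gamma,R,\theta)$, defined for all pairs and all rational $\theta$, such that for pairs in (C) the inequality $B\ge b(\Gamma,R,\theta)$ ensures convergence to $\theta$ w.p.1 from $X_0=0$.*

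*Both assertions also hold for the delay line A3, with $R=I$ and $\Gamma$ ranging over the integer matrices, not necessarily symmetric, whose eigenvalues are real and positive.*

This follows from a theorem about (2.2). Fix a one-tape Turing machine with two halting states, $0$ and $1$, and let $K_i$ be the set of input words on which it halts in state $i$. By Kleene's theorem [21], the machine can be chosen so that no decidable set contains $K_0$ and is disjoint from $K_1$. Let $N(w)\in\{1,2,\dots,\infty\}$ be the number of moves it makes on the word $w$.

**Theorem 2.** *There are integers $r,\sigma\ge2$ and an algorithm which computes from $w$ symmetric positive definite integer matrices $\Gamma_w,R_w$ of order $r$, and a rational vector $\theta_w$, such that for $A=-\Gamma_wR_w$:*

*(a) if $w\in K_0$, then $A$ is safe;*

*(b) if $w\in K_1$, then $(A,0)$ has a trap;*

*(c) for each integer $0\le k<N(w)$, $(A,\sigma^{-k}\theta_w)$ has a trap.*

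*Consequently, global asymptotic stability of $\dot x=\bar\pi(Ax)$ on $[-1,1]^r$ is undecidable, even for integer matrices with real negative eigenvalues.*

**Proof of Theorem 1.** By Lemma 2, $(\Gamma_w,R_w)$ is in (C) for $w\in K_0$ and in (F) for $w\in K_1$. An algorithm as in (i) would separate $K_0$ from $K_1$.

Suppose that $b$ exists. Given $w$, compute $k$ with

$$\sigma^k>\max\{b(\Gamma_w,R_w,\theta_w),\,2|\theta_w|\}.$$

If $w\in K_0$, the iterates converge w.p.1 for $B=\sigma^k$ and $\theta=\theta_w$. By (c) and Lemma 2(b), this forces $N(w)\le k$. We could therefore decide $K_0$ by running the machine for $k$ moves, a contradiction.

Under A3, use the gain $\Gamma_wR_w$. The matrix $A$ is unchanged. Q.E.D.

The next three sections prove Theorem 2. We allow $k=\infty$, with $\sigma^{-\infty}=0$. Call $(w,k)$ *cyclic* if either $k<N(w)$, or $k=\infty$ and $w\in K_1$. Parts (b) and (c) say together that every cyclic pair gives a trap.

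## 4. A Machine That Can Be Started Anywhere

A *stack machine* has finitely many stacks, each holding a finite or infinite word, with the top letter first. An ordinary rule requires a specified finite prefix on each stack and replaces it by another. A *restart* rule also requires specified prefixes, but replaces the whole configuration by a fixed one. At most one rule applies to any configuration. If none applies, the machine *dies*.

Our machine has eight stacks. One holds the current instruction and one holds return addresses. Two are counters, numbered 1 and 2. The *value* of a counter is its number of leading 1's, possibly infinite. The remaining four hold the two halves of a Turing tape, the Turing state, and a history. Three operations act on these last four.

* *Open* pushes $\#$ on the left tape, $w\#$ on the right tape, and the initial Turing state on the state stack.
* *Step* makes one Turing move. It reads $\#$ as the start of an infinite blank region and never removes it. A move into halting state 0 has no rule. A move into halting state 1 is a restart.
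* *Undo* pops the name of a rule from the history and reverses that rule's action on the tape and state stacks. For this purpose, each ordinary rule of Open or Step pushes its own name on the history.

The program consists of the procedures Count$(i)$, $i=1,2$. In Count$(i)$, write $j=3-i$.

1. Open. Push $\#$ on counter $j$.
2. While counter $i$ shows 1: call Count$(j)$; check that counter $i$ shows 1; move a 1 from $i$ to $j$; Step. When counter $i$ shows $\#$, go to line 3. If it shows $*$, restart.
3. While counter $j$ shows 1: move a 1 from $j$ to $i$; Undo; call Count$(j)$; check that counter $i$ shows 1.
4. Pop $\#$ from counter $j$. Undo. Return.

A call pushes a letter identifying the call site. A return pops such a letter and resumes at that site in the other procedure. The machine dies whenever an instruction cannot be carried out as written. The numbers of letters and rules do not depend on $w$.

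Let $C_k$ be the configuration at the start of Count(1) in which counter 1 holds $1^k{*}1^\infty$, or $1^\infty$ if $k=\infty$. All other stacks hold $1^\infty$, apart from the current instruction letter. Let $\mathcal M(w,k)$ be the machine whose restarts lead to $C_k$.

**Lemma 3.** *If $w\in K_0$, then $\mathcal M(w,\infty)$ dies from every configuration. If $(w,k)$ is cyclic, then the run of $\mathcal M(w,k)$ from $C_k$ reaches a restart.*

**Proof.** Write $N=N(w)$. Two facts about a call of Count$(i)$ follow together by induction on the finite number $m$, since the inner calls are made on counters beginning with $1^l\#$, $l<m$.

* If counter $i$ begins with $1^m$ and $m\le N$, then line 2 reaches its $m$-th Step. Its Steps are the successive moves of the Turing machine on $w$.
* If counter $i$ begins with $1^m\#$ and $m<N$, the call returns with the counters, tapes, state and history restored.

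The assertion for cyclic pairs follows. So does the fact that, for $w\in K_0$, the run from $C_\infty$ dies.

Now let $w\in K_0$, and suppose that some run of $\mathcal M(w,\infty)$ is infinite. It contains no restart. Every call made during the run must be on a counter of value less than $N$, with the leading 1's followed by $\#$. Every such call therefore returns with no net effect.

Consider the procedure in progress when the run begins. Successive calls in line 2 have increasing values, and successive calls in line 3 have decreasing values. Both loops must end. The procedure thus returns, using an address that was on the stack initially. The same reasoning applies to the procedure then resumed, and so on indefinitely.

Let $m_l$ be the value of counter $i$ when the $l$-th of these procedures, Count$(i)$, returns. That counter is counter $j$ of the next procedure, which at once checks that its own counter has value at least 1. Transfers preserve the sum of the two values, and line 3 ends with counter $j$ at value zero. Hence $m_{l+1}\ge m_l+1$. On the other hand, if $m_l\ge1$, line 3 of the next procedure makes a call with value at least $m_l-1$. For large $l$ this is at least $N$, a contradiction. Q.E.D.

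*Coding by a piecewise affine map.* Number the letters $1,\dots,s$, with the letter 1 first. Put $\sigma=2s+1$ and $\phi_a(\zeta)=(\zeta+2a-1)/\sigma$. The intervals $\phi_a([0,1])$ are disjoint and lie in $I=[1/\sigma,1-1/\sigma]$. For a word $v=v_1\cdots v_l$, put $\phi_v=\phi_{v_1}\circ\dots\circ\phi_{v_l}$.

Assign to every $\zeta\in[0,1]$ a word $W(\zeta)$. It equals $a\,W(\phi_a^{-1}\zeta)$ if $\zeta\in\phi_a([0,1])$, and is empty if there is no such $a$. Then $W(\phi_v\zeta)=vW(\zeta)$, and every point of $[0,1]^8$ represents a configuration.

The fixed point $\zeta_0$ of $\phi_1$ represents $1^\infty$, and $\zeta_0+\sigma^{-k}(\phi_*\zeta_0-\zeta_0)$ represents $1^k{*}1^\infty$. Thus $C_k$ has a rational representative $\zeta^k$ that is affine in $\sigma^{-k}$.

If rule $j$ requires the prefixes $v^1,\dots,v^8$, define

$$
D_j=\prod_i\phi_{v^i}([0,1])=\prod_i[l_{ji},h_{ji}],\qquad D_j^\circ=\prod_i\phi_{v^i}(I)\subset\operatorname{int}D_j .
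$$

The closed boxes $D_j$ are disjoint. On $D_j$, the rule is represented by a rational affine map $f_j$ into $[0,1]^8$. For an ordinary rule replacing $v$ by $\tilde v$, the corresponding coordinate is $\phi_{\tilde v}\circ\phi_v^{-1}$. For a restart, $f_j\equiv\zeta^k$.

Let $D=\bigcup D_j$ and $D^\circ=\bigcup D_j^\circ$, and let $F=f_j$ on $D_j$. Every orbit of $F$ represents a run. A point of $D$ whose words are all infinite lies in $D^\circ$.

*Two layers.* Let $\xi$ have one block $\xi_j\in\mathbb R^8$ for each rule, and put $E\xi=\sum_j\xi_j$. With $\zeta=E\xi$, let the affine map $g_1(\xi)$ list all the numbers $\zeta_i$, $l_{ji}-\zeta_i$ and $\zeta_i-h_{ji}$.

For $\zeta\in D$, both $\zeta$ and its $\ell^1$ distances to the $D_j$ are linear functions of the positive part $g_1(\xi)^+$. So there is an affine map $g_2$ whose value at $g_1(\xi)^+$ has components

$$f_j(\zeta)_i-C\operatorname{dist}(\zeta,D_j).$$

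Take $C$ so large that these are nonpositive on $D\setminus D_j$, for all $k$. Put $\Psi(\xi)=g_2(g_1(\xi)^+)^+$. Then

$$
E\xi\in D\quad\Longrightarrow\quad E\Psi(\xi)=F(E\xi),\quad |g_1(\xi)^+|\le1,\quad|\Psi(\xi)|\le1,\tag{4.1}
$$

and only the block of the applicable rule is nonzero in $\Psi(\xi)$. The parameter $k$ enters only through a term in $g_2$ equal to $\sigma^{-k}$ times a fixed vector.

## 5. Exact Simulation in Continuous Time

*The clock.* On $[-1,1]^3$ consider

$$
\dot c=\bar\pi(Sc),\qquad S(c_1,c_2,c_3)=(-c_3,c_1,c_2).
$$

Starting from $(1,0,-1)$, the solution is $(1,t,-1+t^2/2)$ on $[0,1]$ and $(1,1,t-\frac32)$ on $[1,\frac32]$. It ends at $S(1,0,-1)$. Since $S$ is a symmetry of the equation and $S^6=\mathrm{Id}$, the six images of this arc form a periodic orbit.

Put $\ell(c)=c_1+c_2-c_3$, and add six variables $q_j\in[0,1]$ with

$$
\dot q_j=\bar\pi\big(\ell(S^{-j}c)-\tfrac{12}5\big),\qquad j=0,\dots,5 .
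$$

On the first arc, $\ell$ equals $2+t-t^2/2$ and then $\frac72-t$. The input of $q_0$ is positive only on $(1-5^{-1/2},1.1)$, where its integral is less than $0.06$. Its integral over $[1.1,1.5]$ is $-0.08$. On each of the other five arcs, one of $c_1,c_2,-c_3$ is nonpositive, so the input is at most $-\frac25$. Hence $q_0$ is driven to zero on those arcs, and makes one pulse within the first arc.

Multiply all nine inputs by $\frac32$. We obtain a closed orbit $\mathcal C$ of least period 6, on which

$$q_j(t)=P(t-j),\qquad 0\le t\le6 .$$

Here $P\ge0$ is continuous and supported in $[0,1]$, and $\kappa=\int P>0$. The *phase* of a point of $\mathcal C$ is its time $t$ modulo 6.

Nearby solutions reach $\mathcal C$ exactly. On a closed piece of the first arc with $-\frac12<c_3<0$, both $c_1$ and $c_2$ equal 1 and have strictly outward inputs. A solution that follows this piece closely enough ends with $c_1=c_2=1$ and $-\frac12<c_3<0$. Its $c$ component is then on the periodic orbit, and each $q_j$ is subsequently driven to zero. By continuous dependence, there are a neighborhood $\mathcal N$ of $\mathcal C$ and a time $T_c$ such that solutions starting in $\mathcal N$ lie on $\mathcal C$ from time $T_c$ on. None of this depends on $w$.

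*The cell.* Given $U\ge1$, choose rational constants, in this order, with

$$L_2\kappa\ge5U,\qquad Y\ge L_2\kappa+7U,\qquad L_0\kappa>Y+U.$$

A cell with signal $g(t)$ consists of two variables in $[0,Y]$:

$$
\dot y=\bar\pi(g-L_0q_0+L_2q_2),\qquad\dot{\tilde y}=\bar\pi(g-L_0q_0-L_0q_1+L_2q_2).\tag{5.1}
$$

Its *output* is $y-\tilde y$. The two integrators are last reset exactly one time unit apart, so the effect of the pulse shape cancels in the output.

**Lemma 4.** *Let the clock be on $\mathcal C$, with phase 0 at time 0.*

*(a) If $|g|\le U$ on $[0,3]$, then $y(3),\tilde y(3)\in[4U,Y-4U]$.*

*(b) If in addition $g$ is constant there, the output at time 3 is $g^+$. On $[0,3]$ its modulus is at most $\max\{|y(0)-\tilde y(0)|,2g^+\}$.*

*(c) If $y(3),\tilde y(3)\in(3U,Y-3U)$ and $|g|\le U$ on $[3,t]$, where $t\le6$, then the output is constant on $[3,t]$.*

**Proof.** (a) Each variable vanishes somewhere in $[0,1]$, since otherwise its value at time 1 would be at most $Y+U-L_0\kappa<0$. From then until time 3 it is at most $3U+L_2\kappa\le Y-4U$. On $[2,3]$ it therefore gains at least $L_2\kappa-U\ge4U$.

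(b) On $[0,1]$ the two inputs agree, so $|y-\tilde y|$ does not increase. Solutions with this input are ordered, and each vanishes at some time. They therefore all have the same value $\beta$ at time 1. Considering the one that starts from zero shows that $0\le\beta\le g^+$.

On $[1,2]$, $\tilde y$ receives that same input again, so $\tilde y(2)=\beta$. Meanwhile $y(2)=\beta+g^+$, and both variables stay in $[0,2g^+]$. On $[2,3]$ their inputs agree. If $g\le0$, the variables coincide. If $g>0$, neither boundary acts. In both cases their difference remains $g^+$.

(c) Both inputs equal $g$, and neither boundary is reached. Q.E.D.

*The complete affine equation.* Use two banks of cells, with output vectors $\xi^1$ and $\xi^2$. Bank 1 obeys (5.1), with signals $g_1(\xi^2)$. Bank 2 has signals $g_2(\xi^1)$, and uses $q_3,q_4,q_5$ in place of $q_0,q_1,q_2$. Choose $U$ to bound all signals, for every $k$, whenever $|\xi^1|,|\xi^2|\le3$.

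Rescale each variable affinely to $[-1,1]$. The clock and the banks then form an equation

$$
\dot x=\bar\pi(A_0x+b_0+\sigma^{-k}b_1),\qquad x\in[-1,1]^{n_0},\tag{5.2}
$$

with $n_0$ fixed and with rational coefficients computable from $w$.

We also need a function that detects improper operation. Cover $\mathcal C$ by finitely many closed rational boxes inside the interior of $\mathcal N$. Let $\nu_c$ be a multiple of the distance from the clock state to their union, so large that $\nu_c>1$ outside $\mathcal N$. Put

$$
\nu(x)=\max\big\{\nu_c,\ |\xi^1|-2,\ |\xi^2|-2,\ C'\min(q_0,\operatorname{dist}(E\xi^2,D^\circ))\big\}.
$$

Take $C'$ so large that $C'\max P>1$ and all points within $1/C'$ of $D^\circ$ lie in $D$. With $\ell^1$ distances, $\nu$ is built from rational affine functions by a fixed number of linear operations, maxima and minima.

**Lemma 5.** *(a) If $w\in K_0$ and $k=\infty$, no solution of (5.2) satisfies $\nu\le1$ for all $t\ge0$.*

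*(b) If $(w,k)$ is cyclic, there are a nonempty compact forward invariant set $\Lambda\subset\{\nu\le0\}$ and a time $T_0$ such that all solutions starting in some neighborhood of $\Lambda$ are in $\Lambda$ at time $T_0$.*

**Proof.** (a) Along such a solution the clock is eventually on $\mathcal C$, and all signals are bounded by $U$. Let $t$ be any sufficiently late time of phase 0. By Lemma 4(a),(c), $\xi^2$ is constant on $[t,t+3]$. The condition $\nu\le1$ at the peak of $q_0$ gives $E\xi^2(t)\in D$. By Lemma 4(b), $\xi^1(t+3)=g_1(\xi^2(t))^+$.

The banks then exchange roles, and $\xi^2(t+6)=\Psi(\xi^2(t))$. By (4.1), $F$ has an infinite orbit. This contradicts Lemma 3.

(b) Suppose the run from $C_k$ first restarts at its $m$-th rule. Let $\xi^*$ equal $\zeta^k$ in the block of that rule, and zero elsewhere. All words in this run are infinite, so $F^i(\zeta^k)\in D^\circ\subset\operatorname{int}D$ for $0\le i<m$. Since the restart map is constant, there is a $\gamma\in(0,1)$ such that

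$$
|\xi-\xi^*|<\gamma\quad\Longrightarrow\quad E\Psi^i(\xi)\in D\ \ (0\le i<m),\qquad\Psi^m(\xi)=\xi^*.\tag{5.3}
$$

Define two sets of states, both with the clock on $\mathcal C$ at phase 0.

* In $\Sigma$, the variables of bank 2 lie in $[4U,Y-4U]$, $\xi^2=\xi^*$, and $|\xi^1|\le1$. This set is compact and nonempty.
* In $\Sigma'$, they lie in $(3U,Y-3U)$, $|\xi^2-\xi^*|<\gamma$, and $|\xi^1|<2$.

Start in $\Sigma'$. On $[0,3]$, as long as all outputs have modulus at most 3, bank 2 holds its output and bank 1 has constant signals. Lemma 4(b) and (4.1) then bound all outputs by 2, so the level 3 is never reached. By Lemma 4(a), the argument repeats in each half period with the banks exchanged. By (5.3), the state is in $\Sigma$ at time $6m$.

Let $\Lambda$ consist of the states reached from $\Sigma$ in time at most $6m$. It is compact and forward invariant. On it the outputs are bounded by 2, and $E\xi^2\in D^\circ$ whenever $q_0>0$. Thus $\nu\le0$ on $\Lambda$.

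A solution starting in $\Lambda$ visits $\Sigma$ at some time $t\in[T_c+1,T_c+1+6m]$. A solution starting sufficiently near it has its clock on $\mathcal C$ from time $T_c$ on, and is near $\Sigma$ at time $t$. Phase is continuous on $\mathcal C$, so this second solution has phase 0 at a nearby time, and is then in $\Sigma'$. These statements are uniform over $\Lambda$. Take $T_0=T_c+2+12m$. Q.E.D.

## 6. Proof of Theorem 2

Equation (5.2) has a constant term and need not have a stable matrix. We also know nothing about its solutions once $\nu>1$. To deal with all three points we add a variable $z\in[-1,1]$. While $z$ is near 1, the equation (5.2) runs exactly. If $\nu$ exceeds 1, then $z$ falls and the whole state decays to zero.

*The circuit.* A *circuit* is a finite list of gates $\eta_j=\operatorname{sat}\ell_j$, $j=1,\dots,J$. Each $\ell_j$ is a rational linear form, without constant term, in $x$, $z$ and the earlier gates. Our first gates are

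$$
p=\operatorname{sat}(8z),\qquad e_i=\operatorname{sat}(x_i+8z),\quad i\le n_0 .
$$

Next consider $\alpha(x)=\min\{1,(4\nu(x)-1)^+\}$. It equals 0 when $\nu\le\frac14$ and 1 when $\nu\ge\frac12$. Maxima and minima can be written with positive parts, and $v^+=L(1+\operatorname{sat}(v/L-1))$ for $|v|\le L$. Using $p$ in place of the constant 1, we obtain a fixed number of gates, and a linear form $a$ in $x$ and the gates, such that $a=\alpha(x)$ on the cube whenever $p=1$.

The last gates are

$$
h_0=\operatorname{sat}(2z),\qquad h_1=\operatorname{sat}(a+8z-4h_0),\qquad h_2=\operatorname{sat}a .
$$

Write $\bar\eta(x,z)$ for the values computed by this circuit, and put $H=\bar h_1-\bar h_2$. Then

$$
H=0\quad(|z|\le\tfrac12),\qquad H=\min\{1-\alpha(x),\,8z-4\}\quad(z\ge\tfrac12).\tag{6.1}
$$

*The linear system.* Now let the gates be state variables in $[-1,1]$. With $\Delta=\operatorname{diag}(1,\dots,n_0)$ and $\mathbf 1=(1,\dots,1)'$, consider

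$$
\begin{aligned}
\dot x&=\bar\pi\big(A_0x+b_0p-(A_0+\Delta)(e-p\mathbf 1)+\sigma^{-k}b_1\big),\\
\dot z&=\bar\pi\big(\lambda(h_1-h_2-z)\big),\\
\dot\eta_j&=\bar\pi\big(jM(\ell_j-\eta_j)\big),\qquad j=1,\dots,J .
\end{aligned}\tag{6.2}
$$

The dimension $r=n_0+1+J$ does not depend on $w$. Apart from $\sigma^{-k}b_1$, the inputs are linear in the state. Let $A$ be their matrix. When $p=1$ and $e=\mathbf 1$, the first line is exactly (5.2).

Compute a rational $\tau>0$ such that $\nu$ changes by at most $\frac12$ in time $\tau$ along solutions of (5.2). Fix an integer $\lambda>n_0$ with $e^{-\lambda\tau}<\frac14$. Below, $C$ denotes constants that are computable from the coefficients already chosen and do not depend on $M$ or $k$. The integer $M$ is chosen last, so large that $C/M<\frac18$ for each of them.

*Accuracy of the gates.* If $(x,z)$ has Lipschitz constant $\omega$ on $[0,t]$, then

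$$
|\eta(t)-\bar\eta(x(t),z(t))|\le C(\omega/M+e^{-Mt/2}).\tag{6.3}
$$

To see this, let $\epsilon_j$ be the absolute error in gate $j$. Apply (2.1), comparing $\eta_j$ with the constant solution $\bar\eta_j(x(t),z(t))$. Since $\bar\eta$ is Lipschitz,

$$
\epsilon_j(t)\le2e^{-Mt}+C\int_0^tjMe^{-jM(t-s)}\Big(\omega(t-s)+\max_{i<j}\epsilon_i(s)\Big)ds .
$$

Induction on $j$ gives (6.3), because $\int_0^tjMe^{-jM(t-s)}e^{-Ms/2}\,ds\le2e^{-Mt/2}$.

*Convergence when $w\in K_0$ and $k=\infty$.* We show that every solution of (6.2) defined on $(-\infty,0]$ is zero. Uniform convergence to zero then follows. Otherwise there would be arbitrarily long solutions ending a fixed distance from zero, and the Arzelà–Ascoli theorem would give a nonzero solution on $(-\infty,0]$.

Take a solution on $(-\infty,0]$, and let $s_0=\sup|(x,z)|\le1$. Use (2.1) with the initial time tending to $-\infty$, comparing each gate in turn with zero. This gives $|\eta|\le Cs_0$, and hence $\omega\le Cs_0$. Letting the initial time tend to $-\infty$ in (6.3) gives

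$$
|\eta-\bar\eta|\le Cs_0/M .\tag{6.4}
$$

Suppose that $z(t_0)>\frac12$ for some $t_0$. By (6.1) and (6.4), the input of $z$ is strictly negative whenever $z=\frac12$. So $z$ cannot cross this level upward, and $z>\frac12$ on all of $(-\infty,t_0]$. On that half line the inputs of $p$ and the $e_i$ are at least $2M$. These gates therefore equal 1 identically there, and $x$ solves (5.2).

If $\nu(x(t_1))>1$ for some $t_1\le t_0$, then $\alpha=1$ and $H=0$ on $[t_1-\tau,t_1]$. By (2.1),

$$z(t_1)\le e^{-\lambda\tau}+C/M<\tfrac12,$$

which is impossible. Thus $\nu\le1$ on $(-\infty,t_0]$. A limit of time shifts of $x$ is then a solution of (5.2) with $\nu\le1$ for all positive time, contrary to Lemma 5(a). The case $z(t_0)<-\frac12$ is excluded by changing the sign of the entire solution.

Hence $|z|\le\frac12$ and $H=0$ at all times. By (2.1) and (6.4), $|z|\le Cs_0/M$. Moreover $|\bar p|\le8|z|$ and $|\bar e-x|\le8|z|$. The input of $x$ therefore differs from $-\Delta x$ by at most $Cs_0/M$. One more use of (2.1) gives $s_0\le Cs_0/M$. So $s_0=0$, and $\eta=0$.

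*The trap for a cyclic pair.* Take $\Lambda$ and $T_0$ from Lemma 5(b), and put $T=T_0+1$. For small $\varepsilon>0$, define

$$
V=\{\operatorname{dist}(x,\Lambda)<\varepsilon,\ \ z>\tfrac34,\ \ p>1-\varepsilon,\ \ e_i>1-\varepsilon\text{ for all }i\}.
$$

The other gates are unrestricted. The number $\varepsilon$ may depend on $w$ and $k$ in any way, since it does not enter the matrix.

Start in $\bar V$, and follow the solution on $[0,T]$ as long as $z\ge\frac58$. The gates $p$ and $e_i$ are nondecreasing, and equal 1 from time 1 on. So the input of $x$ differs from that in (5.2) by at most $C\varepsilon$. For small $\varepsilon$, $x$ stays as close as we wish to a solution of (5.2) in $\Lambda$. Then $\nu\le\frac14$, and $H=1$ by (6.1).

Compare $z$ with the constant 1, using (2.1) and (6.3) with $\omega\le C$. This gives

$$
1-z(t)\le\tfrac14e^{-\lambda t}+C/M .
$$

Hence $z>\frac58$ throughout $[0,T]$, and $z(T)>\frac34$. From time 1 on, $x$ solves (5.2) exactly, starting near $\Lambda$. So $x(T)\in\Lambda$, and $V$ is a trap.

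*The spectrum.* Group the variables as $(x,z)$ and $\eta$. Then

$$
A=\begin{pmatrix}A_{11}&A_{12}\\MA_{21}&MA_{22}\end{pmatrix},
$$

where the blocks $A_{ij}$ do not depend on $M$, and $A_{22}$ is triangular with diagonal $-1,\dots,-J$. The reduced matrix $A_*=A_{11}-A_{12}A_{22}^{-1}A_{21}$ is found by solving $\eta_j=\ell_j$. This gives $p=8z$, $e-p\mathbf 1=x$ and $h_1=h_2$. Thus

$$
A_*=\begin{pmatrix}-\Delta&8b_0\\0&-\lambda\end{pmatrix}.
$$

By the Schur complement formula, as $M\to\infty$ the characteristic polynomial of $A$, divided by $J!\,M^J$, converges locally uniformly to that of $A_*$. So $n_0+1$ eigenvalues of $A$ tend to the distinct numbers $-1,\dots,-n_0,-\lambda$. The limit of $A/M$ shows that the remaining eigenvalues, divided by $M$, tend to $-1,\dots,-J$.

Nonreal eigenvalues occur in conjugate pairs. Hence all eigenvalues are real, simple and negative for large $M$. This property can be tested by Sturm's theorem, and we increase $M$ until it holds. For $w\in K_0$, the matrix $A$ is then safe.

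Put $\theta_w=-A^{-1}(b_1',0,0)'$. With this choice, (6.2) is (2.2) for $\vartheta=\sigma^{-k}\theta_w$.

*The factorization.* Let $Q$ be a real matrix that diagonalizes $A$. For $R=(QQ')^{-1}$, both $R$ and $-RA$ are symmetric positive definite. Symmetry of $R$ and $RA$ is a system of rational linear equations, and definiteness is an open condition. So a rational $R$ with these properties exists, and can be found by search. Then

$$\Gamma=-AR^{-1}=R^{-1}(-RA)R^{-1}$$

is rational, symmetric and positive definite. Multiply $\Gamma$ and $R$ by positive integers to clear denominators. This only changes the time scale in (2.2). Q.E.D.

The convergence argument used $w\in K_0$ only in its appeal to Lemma 5(a). For any $w$, it shows that a nonzero equilibrium with $\vartheta=0$ would give a stationary solution of (5.2) with $\nu\le1$. The clock excludes this. So the origin is the only equilibrium, as stated in Section 1.

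## 7. Radial Reset

Keep the box $G$, but replace the clipping in (1.1) by

$$
X_{n+1}=\tilde X_{n+1}\big/\max\{1,|\tilde X_{n+1}|/B\}.\tag{7.1}
$$

This is related to the truncation methods that restart from a fixed point [22]. For a linear recursion, (7.1) acts as an average of such restarts.

**Theorem 3.** *Assume A1, let the eigenvalues of $A=-\Gamma R$ have negative real parts, and let*

$$
B>B_*=\sup_{t\ge0}|\theta-e^{At}\theta| .
$$

*Then, w.p.1, (7.1) makes only finitely many resets and $X_n\to\theta$.*

**Proof.** The unprojected update is affine, and each reset takes a convex combination of its result and 0. By induction, for $m>n$, $\tilde X_m$ is a convex combination of unprojected iterates at time $m$. One of these starts from $X_n$ at time $n$, and the others start from 0 at times between $n$ and $m$.

Choose $T$ so that $|e^{At}|B\le(B-B_*)/2$ for $t\ge T$. For large $m$, choose $n$ with $T\le t_m-t_n\le T+1$. By Lemma 1, each of the unprojected iterates has norm at most $B_*+(B-B_*)/2+o(1)$, uniformly in its starting time. Hence $|\tilde X_m|<B$ for all large $m$, and the resets stop.

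For any $T$, Lemma 1 now gives

$$\limsup_m|X_m-\theta|\le\sup_{t\ge T}|e^{At}|\,(B+|\theta|).$$

Let $T\to\infty$. Q.E.D.

If $\Gamma$ is symmetric positive definite, then $x'Rx$ decreases along $\dot x=Ax$. Thus

$$B_*\le\big(1+\sqrt{\operatorname{cond}R}\,\big)\|\theta\|_2,$$

whatever the gain. For the same algorithms with clipping, Theorem 1(ii) excludes every computable bound.

**Conclusions.** For the least mean square algorithm with a matrix gain, there is no effective test for whether clipping preserves convergence, and no computable rule for the size of the box. This holds in a fixed dimension, which is large and which we have not tried to minimize. The failures have positive probability, for which no lower bound is claimed. For linear algorithms of the form (1.1), the radial reset gives boundedness and keeps the limit, under A1, asymptotic stability of the mean equation, and an explicit condition on $B$.
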